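# The Price of a Return Distribution: Minimax Rates for Off-Policy Evaluation in Smooth Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many samples are needed to learn return distributions off-policy when rewards and transitions are $\beta$-Hölder in a $d$-dimensional state-action pair and the noise is arbitrary. In tabular models, and under smoothness assumptions on the quantile function, distributions are known to cost little more than means. We show that smoothness of the environment does not have this consequence, and we find the exact polynomial cost. For all $\beta\ge1$, $d\ge1$ and $q\in[1,\infty]$, the minimax Wasserstein error from $N$ transitions, measured in $L^q$ over state-action pairs, is $N^{-\kappa(q)}$ up to logarithms, where

$$
\kappa(q)=\min\Big\{\frac{\beta}{2\beta+d},\ \frac{1+D/2}{d+1+D},\ \frac{1+D/q}{d+1}\Big\},\qquad D=d-\frac d\beta .
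$$

From a fixed initial pair, the policy value has exponent $\beta/(2\beta+d)$. The exponent is capped at $1/d$ for the conditional value-at-risk and at $1/(d+1)$ for the return law, however smooth the environment is. One estimator attains all these rates, with no density or completeness assumption on the returns.

## 1 Introduction

Off-policy evaluation (OPE) assesses a policy from data that another policy produced. When the risk of a decision matters, the expected return is not enough, and distributional reinforcement learning models the law of the return at every state-action pair (Bellemare et al., 2023). A basic statistical question is whether this richer target needs more data than the value function.

For finite state spaces it essentially does not (Rowland et al., 2024; Peng et al., 2024). Kuang et al. (2026) carry this message to continuous states by showing that deep quantile process regression attains a classical nonparametric regression rate. They assume that every Bellman target has a Hölder quantile function and a strongly convex check risk. These are conditions on the return distributions themselves. Value-based theory needs only smooth rewards and transitions (Fan et al., 2020).

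We compare the two problems when only the environment is assumed smooth. For each realization of the noise, the return is then a smooth surface over the state-action space. Averaging these surfaces preserves smoothness. Sorting them into quantiles does not, because they cross. We show that crossings have a statistical price that no method can avoid. The contributions are as follows.

- **Exact minimax exponents.** We determine the rate for every $\beta\ge1$, every dimension and every $L^q$ loss. Two new regimes appear beside Stone's (1982). In one the unlearnable crossings are spread out, and in the other they focus at isolated points.
- **A separation between value, risk and distribution.** From a fixed start and for $d\ge3$, the sample complexities for accuracy $\epsilon$ tend to $\epsilon^{-2}$, $\epsilon^{-d}$ and $\epsilon^{-(d+1)}$ as $\beta\to\infty$. Smoothness removes the curse of dimensionality only for the first of these targets.
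- **An optimal estimator under primitive assumptions.** We construct a class of return models that is provably closed under the Bellman operator, and a regression method that is optimal on it. Returns may be discrete, singular or deterministic.

## 2 Problem Setup and Notations

**Notations.** Fix $\beta\ge1$ and put

$$k=\lceil\beta\rceil-1,\qquad p=d/\beta,\qquad D=d-p.$$

For $g$ on $[0,1]^d$ and $0\le j\le k$, let $|g|_j$ be the supremum of the operator norm of $\nabla^jg$. Let $|g|_{k+1}$ be the $(\beta-k)$-Hölder seminorm of $\nabla^kg$, and set $\|g\|_{\mathcal C^\beta}=\max_j|g|_j$.

We write $\varphi_\sigma$ for the centered Gaussian density with variance $\sigma^2$. For $f$ on $\mathbb R$, let $\|f\|_*^2=\int f(y)^2(1+y^2)\,dy$, so that $\|f\|_1\le2\|f\|_*$ and $\|f\|_2\le\|f\|_*$. For laws $\nu,\nu'$ on $\mathbb R$ we use three discrepancies of the form $\sup_f|\int f\,d(\nu-\nu')|$:

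- the Wasserstein distance $\mathcal W_1=\int|F_\nu-F_{\nu'}|$, where $f$ ranges over 1-Lipschitz functions;
- the stop-loss distance $\mathsf{sl}$, where $f(y)=(c-y)_+$ and $c\in\mathbb R$;
- the difference of means $\mathsf m$, where $f(y)=y$.

Constants $c,C$ depend only on the fixed model parameters. Sample sizes are always taken sufficiently large.

**Markov Decision Processes.** The state-action space is $\mathcal X=\mathcal S\times\mathcal A=[0,1]^d$, and its first coordinate is a state coordinate. A single action is allowed. From $x\in\mathcal X$, the environment draws a reward $R\in[0,1]$ and a state $S'$. The known target policy draws $A'\sim\pi(\cdot|S')$. Let $P^\pi$ be the transition kernel from $x$ to $X'=(S',A')$.

For a discount factor $\gamma\in(0,1)$, returns lie in $[0,\bar R]$ with $\bar R=(1-\gamma)^{-1}$. If $\eta$ assigns a law to each $x$, let $f_\eta(x,\cdot)$ be its quantile function. The distributional Bellman operator is

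$$(\mathcal T^\pi\eta)(x)=\operatorname{law}\big(R+\gamma f_\eta(X',U)\mid x\big),\qquad U\sim\mathrm{Unif}(0,1).$$

Its fixed point $\eta^\pi$ is the return distribution, and $Q^\pi(x)$ is the mean of $\eta^\pi(x)$.

**Off-policy evaluation.** We observe $N$ independent transitions $(X_i,R_i,S_i')$ with $X_i\sim\mu$, where $\mu$ is unknown. The loss is

$$\mathcal L_q(\eta,\eta')=\big\|\mathcal W_1(\eta(\cdot),\eta'(\cdot))\big\|_{q,\mu},$$

where $q=\infty$ means the supremum over $\mathcal X$. The loss $\mathcal L_1$ is the integrated error of the quantile process. The loss $\mathcal L_2$ is the metric $\overline{\mathcal W}_{1,\mu}$ of Kuang et al. (2026), and $\mathcal L_\infty$ is the usual metric of tabular theory.

## 3 Multiscale Fitted Distributional Evaluation

### 3.1 Foundations and Implementation

We model a return by a random smooth surface, and we place no order on its realizations.

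**Definition 3.1 (Smooth mixtures).** The class $\mathcal M(B)$ consists of the maps from $\mathcal X$ to probability laws that have the form

$$\eta(x)=\mathbb E\big[w(x)\,\delta_{g(x)}\big].$$

Here $(w,g)$ is a random pair of functions with $w\ge0$, $0\le g\le\bar R$ and $\|w\|_{\mathcal C^\beta},\|g\|_{\mathcal C^\beta}\le B$.

The estimator uses a working class $\mathcal M\subset\mathcal M(B)$, supplied by Lemma 4.3. Its regression step takes pairs $(X_i,Y_i)_{i\le n}$ and seeks a member of $\mathcal M$ whose residuals are small at every scale. Put

$$\ell=\lceil\log n\rceil,\qquad\mathbb D=\{2^{-j}:0\le j\le\log_2n\},\qquad n_E=\#\{i:X_i\in E\}.$$

For $\sigma\in\mathbb D$, define the smoothed density and the residual

$$\eta_\sigma(x)=\eta(x)*\varphi_\sigma,\qquad \varepsilon_{i,\sigma}(\eta)=\varphi_\sigma(\cdot-Y_i)-\eta_\sigma(X_i).$$

For $\sigma,\epsilon\in\mathbb D$, let $\mathcal N_{\sigma,\epsilon}$ be a smallest set of continuous maps $\mathcal X\to L^1(\mathbb R)$ that approximates every $\eta_\sigma$, $\eta\in\mathcal M(B)$, within $\epsilon$ in the norm $\sup_x\|\cdot\|_1$. Put $\Lambda_{\sigma,\epsilon}=\ell+\log|\mathcal N_{\sigma,\epsilon}|$. With a large constant $C_1$, we impose two families of tests.

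**(T1) Local tests.** For every $\sigma\in\mathbb D$ and every dyadic cube $I$ of volume at least $1/n$,

$$\Big\|\sum_{X_i\in I}\varepsilon_{i,\sigma}(\eta)\Big\|_*\le C_1\sqrt{n_I\ell/\sigma}.$$

**(T2) Global tests.** For all $\sigma,\epsilon\in\mathbb D$ and $f,f'\in\mathcal N_{\sigma,\epsilon}$, with $E=\{x:\|f(x)-f'(x)\|_1>3\epsilon\}$,

$$\Big|\sum_{X_i\in E}\big\langle\operatorname{sign}(f(X_i)-f'(X_i)),\,\varepsilon_{i,\sigma}(\eta)\big\rangle\Big|\le C_1\sqrt{n_E\Lambda_{\sigma,\epsilon}}.$$

Members of $\mathcal M$ are $\mathcal W_1$-continuous in $x$, so $\mathcal M$ has a countable $\mathcal L_\infty$-dense subset. The regression step returns the first member of this subset that passes all tests. If there is none, it returns the constant map $\delta_0$.

**Algorithm 1.**

1. Split the data into $T=\lceil\log N/\log(1/\gamma)\rceil$ folds of size $n=\lfloor N/T\rfloor$. Set $\hat\eta^{(0)}\equiv\delta_0$.
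2. For $t=1,\dots,T$, draw $A_i'\sim\pi(\cdot|S_i')$ and $U_i\sim\mathrm{Unif}(0,1)$ on fold $t$. Form $Y_i=R_i+\gamma f_{\hat\eta^{(t-1)}}(X_i',U_i)$, and let $\hat\eta^{(t)}$ be the output of the regression step.
3. Output $\hat\eta=\hat\eta^{(T)}$.

The outer loop is that of Wu et al. (2023) and Kuang et al. (2026). The differences lie in the model class and the regression step.

### 3.2 Advantages of Smooth Mixtures over Smooth Quantile Functions

Let $R=\frac12+\xi(x_1-\frac12)$, where $\xi$ is a random sign. This reward is linear in $x$. The quantiles of $\mathcal T^\pi\delta_0$ are nevertheless $\frac12\pm|x_1-\frac12|$, which are not differentiable. Smoothly varying mixture weights can even make quantiles discontinuous, as a Bernoulli law with mean $x_1$ shows.

Quantile smoothness is therefore not inherited from the environment, although Section G.2 of Kuang et al. (2026) suggests that it is. Both examples belong to $\mathcal M(B)$ for a suitable $B$.

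## 4 Theoretical Results

Fix $H\ge1$, $L\ge1$, $c_\mu\in(0,1]$ and $C_\mu\ge4$.

**Assumption 4.1 (Smooth environment).** One of the following holds, where $\xi$ is independent noise with an arbitrary unknown law.

(a) *Smooth simulator.* We have $R=r(x,\xi)$ and $X'=G(x,\xi)$. For each $\xi$, the function $r(\cdot,\xi)$ and the coordinates of $G(\cdot,\xi)$ have $\mathcal C^\beta$ norm at most $H$. The map $G(\cdot,\xi)$ is $L$-Lipschitz, and $\gamma L^\beta<1$.

(b) *Smooth transition density.* The pair $X'$ has density $w_0(x,\cdot)$ with respect to a probability measure $\nu_0$, and $R=r(x,X',\xi)$. The functions $w_0(\cdot,x')$ and $r(\cdot,x',\xi)$ have $\mathcal C^\beta$ norm at most $H$.

In both cases $r$ takes values in $[0,1]$.

**Assumption 4.2 (Coverage).**

(i) The measure $\mu$ dominates $c_\mu$ times Lebesgue measure.

(ii) $(1-\gamma)\sum_{t\ge0}\gamma^t\mu(P^\pi)^t\le C_\mu\,\mu$.

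Alternative (a) includes deterministic dynamics. Alternative (b) allows any discount factor and needs no smoothness of the policy. Fix either alternative. Let $\mathfrak P_\infty$ be the set of triples (environment, $\pi$, $\mu$) that satisfy it and Assumption 4.2(i). For $q<\infty$, let $\mathfrak P_q$ be the subset that also satisfies Assumption 4.2(ii).

### 4.1 Preliminary Results

Bellman completeness follows from Assumption 4.1.

**Lemma 4.3 (Bellman closure).** There are a constant $B$ and a class $\mathcal M\subset\mathcal M(B)$ with $\delta_0\in\mathcal M$ and $\mathcal T^\pi\mathcal M\subset\mathcal M$. They depend only on $(\beta,d,H,L,\gamma)$ and on the chosen alternative.

**Lemma 4.4 (Error propagation).** Let $\mathsf d\in\{\mathcal W_1,\mathsf{sl},\mathsf m\}$ and $e_t(x)=\mathsf d(\hat\eta^{(t)}(x),\mathcal T^\pi\hat\eta^{(t-1)}(x))$. On $\mathfrak P_q$,

$$\|\mathsf d(\hat\eta,\eta^\pi)\|_{q,\mu}\le\frac{C_\mu^{1/q}}{1-\gamma}\sum_{t=1}^T\|e_t\|_{q,\mu}+\gamma^T\bar R .$$

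These lemmas reduce the upper bounds to one regression problem over $\mathcal M(B)$.

### 4.2 Minimax Rate for the Return Distribution

Define

$$\kappa_{\rm val}=\frac{\beta}{2\beta+d},\qquad\kappa_{\rm spr}=\frac{1+D/2}{d+1+D},\qquad\kappa_{\rm foc}(q)=\frac{1+D/q}{d+1},$$

and let $\kappa(q)$ be their minimum.

**Theorem 4.5 (One-step error).** Let $\eta^*\in\mathcal M$. Let $(X_i,Y_i)_{i\le n}$ be independent, with $X_i\sim\mu$ satisfying Assumption 4.2(i) and $Y_i\mid X_i\sim\eta^*(X_i)$. With probability at least $1-1/n$, the output $\eta$ of the regression step satisfies

$$\mathcal L_q(\eta,\eta^*)\le C\ell^{d+7}n^{-\kappa(q)}\quad\text{for all }q\in[1,\infty],$$

$$\sup_x\mathsf{sl}(\eta(x),\eta^*(x))\le C\ell^{d+2}n^{-\min\{\kappa_{\rm val},1/d\}},\qquad\sup_x\mathsf m(\eta(x),\eta^*(x))\le C\ell^{d+2}n^{-\kappa_{\rm val}}.$$

The tests (T1) bound the error at each scale uniformly in $x$. The tests (T2) bound the measure of the set on which that error is large. Combining the two bounds gives the three exponents. The main result shows that none of them can be improved.

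**Theorem 4.6 (Minimax rate).** For all $\beta\ge1$, $d\ge1$ and $q\in[1,\infty]$,

$$c\,N^{-\kappa(q)}\ \le\ \inf_{\tilde\eta}\ \sup_{\mathfrak P_q}\ \mathbb E\,\mathcal L_q(\tilde\eta,\eta^\pi)\ \le\ C(\log N)^{d+9}N^{-\kappa(q)}.$$

The infimum is over all estimators. Algorithm 1 attains the upper bound for all $q$ simultaneously.

For $d=1$ the exponent is always $\kappa_{\rm val}$. For $d\ge2$, the focusing term matters only when $q>2(d+1+D)/(d-1)$, a threshold that exceeds 2. Moreover, $\kappa_{\rm spr}<\kappa_{\rm val}$ is equivalent to $p^2-(d+2)p+2(d-1)>0$. Hence, for $q\le2$, the return distribution has a smaller exponent than the value function exactly when

$$d\ge2\quad\text{and}\quad\beta>\frac{d\,\big(d+2+\sqrt{(d-2)^2+8}\big)}{4(d-1)} .$$

The threshold is $2+\sqrt2$ for $d=2$ and $3$ for $d=3$. As $\beta\to\infty$, the exponent $\kappa(2)$ tends to $(d+2)/(4d+2)$, while $\kappa_{\rm val}$ tends to $1/2$.

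Kuang et al. (2026) count the quantile level as a coordinate. In our notation, their exponent for the one-step $\mathcal L_2$ error is $\beta/(2\beta+d+1)$, which also tends to $1/2$. Theorem 4.6 does not contradict their result. It shows that, for $d\ge2$ and large $\beta$, no method achieves such a rate from smoothness of the environment alone. The obstruction is not a vanishing density. In the region where the error is incurred, our hard return laws have densities bounded above and below on a common interval.

### 4.3 Estimating Policy Value and Risk from a Fixed Start

For a fixed level $\alpha\in(0,1)$, let $\mathrm{CVaR}_\alpha(\nu)=\alpha^{-1}\int_0^\alpha F_\nu^{-1}(\tau)\,d\tau$.

**Theorem 4.7 (Value, risk and distribution).** Fix any $x_0\in\mathcal X$. Over $\mathfrak P_\infty$, the minimax expected error for each target below lies between $cN^{-\kappa}$ and $C(\log N)^{d+9}N^{-\kappa}$. The plug-in estimates from Algorithm 1 attain all three upper bounds.

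| Target | Loss | Exponent $\kappa$ |
|---|---|---|
| $Q^\pi(x_0)$ | absolute error | $\beta/(2\beta+d)$ |
| $\mathrm{CVaR}_\alpha(\eta^\pi(x_0))$ | absolute error | $\min\{\beta/(2\beta+d),\ 1/d\}$ |
| $\eta^\pi(x_0)$ | $\mathcal W_1$ | $\min\{\beta/(2\beta+d),\ 1/(d+1)\}$ |

For $d\ge2$, smoothness beyond $\beta=d/(d-1)$ does not improve the exponent for the return law from a given start. For $d=4$ and $\beta=8$, the three targets need $\epsilon^{-2.5}$, $\epsilon^{-4}$ and $\epsilon^{-5}$ samples, up to logarithms. The first row also shows that learning the whole law costs nothing in the exponent for the mean.

## 5 Conclusion

In a smooth environment with continuous states, return distributions can be polynomially harder to learn than values. Theorems 4.6 and 4.7 say exactly when and by how much. Three limitations remain. The bounds do not optimize logarithms or the dependence on the horizon. Algorithm 1 is not computationally efficient. The lower bounds concern conditional laws and fixed starts, so the single law obtained by mixing over a diffuse initial distribution may be easier to estimate.

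# Supplementary Material

Section A discusses earlier work. Sections B and C prove the upper bounds, Section D proves the lower bounds, and Section E states the standard results used.

## A Related Work

### A.1 Theory of Distributional Policy Evaluation

Tabular minimax results are due to Rowland et al. (2024) and Peng et al. (2024), and for quantile representations to Cheng and Zhang (2026) and Cheng et al. (2026). With function approximation, Wu et al. (2023), Hong et al. (2025) and Kuang et al. (2026) prove upper bounds under an assumed distributional completeness condition.

### A.2 Conditional Distribution Estimation

Dombry et al. (2023) and Park et al. (2026) obtain minimax rates when the conditional law is Hölder in Wasserstein distance with exponent at most one. Tang and Yang (2025) treat higher smoothness of conditional densities and their supporting manifolds. For a scalar response under $\mathcal W_1$, both the Wasserstein-Hölder model and the smooth density model give Stone's exponent. Neither describes arbitrary mixtures of smooth crossing surfaces.

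Linear random coefficient models are mixtures of this kind. Their minimax theory has concentrated on the mixing density (Beran and Hall, 1992; Holzmann and Meister, 2020).

### A.3 Origins of the Techniques

The tests (T1) follow the multiresolution approach in Nemirovski (2000), and their analysis uses the norming-set idea of Jetter et al. (1999). The tests (T2) modify those of Yatracos (1985). Lemma C.2 uses Maurey's sampling argument (Pisier, 1981) at several levels, as in Ball and Pajor (1990). Multiscale bounds for $\mathcal W_1$ are standard; see Niles-Weed and Berthet (2022). Hypercubes of ridge functions were used for regression lower bounds by Candès (2003).

## B Proof of Lemma 4.3 and Lemma 4.4

*Proof of Lemma 4.3.* Under (b), take $\mathcal M=\mathcal M(H+\bar R)$. Draw $x'\sim\nu_0$, $\xi$ and $U$ independently. Then

$$w(x)=w_0(x,x'),\qquad g(x)=r(x,x',\xi)+\gamma f_\eta(x',U)$$

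represent $\mathcal T^\pi\eta$ as in Definition 3.1.

Under (a), write $G=G(\cdot,\xi)$. For $1\le j\le k$, the chain rule expresses $\nabla^j(g\circ G)$ as $(\nabla^jg\circ G)[\nabla G,\dots,\nabla G]$ plus terms involving only $\nabla^ig$ with $1\le i<j$. The leading term is at most $L^j|g|_j$. For $j=k$, its Hölder seminorm is at most $L^{\beta-k}L^k|g|_{k+1}+C|g|_k$, and the seminorms of the other terms are at most $C\sum_{i=1}^k|g|_i$. If $k=0$, then $|g\circ G|_1\le L|g|_1$. In all cases,

$$|g\circ G|_j\le L^\beta|g|_j+C\sum_{1\le i<j}|g|_i,\qquad1\le j\le k+1.$$

Since $\gamma L^\beta<1$, we can successively choose $B_1,\dots,B_{k+1}$ with

$$H+\gamma L^\beta B_j+C\sum_{i<j}B_i\le B_j.$$

The set $\mathcal K=\{g:0\le g\le\bar R,\ |g|_j\le B_j\text{ for }1\le j\le k+1\}$ is then invariant under $g\mapsto r(\cdot,\xi)+\gamma\,g\circ G(\cdot,\xi)$. Let $\mathcal M$ consist of the maps $x\mapsto\operatorname{law}(g(x))$, where $g$ is a random element of $\mathcal K$. Taking $\xi$ independent of $g$ shows that $\mathcal T^\pi\mathcal M\subset\mathcal M$. ∎

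*Proof of Lemma 4.4.* Each of the three classes of test functions is invariant under $f\mapsto\gamma^{-1}f(r+\gamma\,\cdot)$, up to additive constants. Conditioning on $(R,X')$ therefore gives the pointwise inequality

$$\mathsf d(\mathcal T^\pi\eta,\mathcal T^\pi\eta')\le\gamma P^\pi\mathsf d(\eta,\eta').$$

Let $\bar P=(1-\gamma)\sum_{t\ge0}\gamma^t(P^\pi)^t$, which is a Markov kernel. Iterating the inequality yields

$$\mathsf d(\hat\eta,\eta^\pi)\le\sum_{t=1}^T(\gamma P^\pi)^{T-t}e_t+\gamma^T\bar R\le\frac1{1-\gamma}\sum_{t=1}^T\bar Pe_t+\gamma^T\bar R.$$

For $q<\infty$, Jensen's inequality and Assumption 4.2(ii) give $\|\bar Pe\|_{q,\mu}\le C_\mu^{1/q}\|e\|_{q,\mu}$. For $q=\infty$ this bound is immediate. ∎

## C Proof of Theorem 4.5 and the Upper Bounds

The $m$-th Hermite polynomial has Gaussian second moment $m!$. Hence

$$\|\varphi_\sigma^{(m)}\|_\lambda\le\sigma^{1/\lambda-1-m}\sqrt{m!},\qquad\lambda\in\{1,2\},\ m\ge0.\tag{1}$$

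For $\sigma\le1$, $0\le y\le\bar R$ and $m\in\{0,1\}$, we also have

$$\|\varphi^{(m)}_\sigma(\cdot-y)\|_*\le C\sigma^{-1/2-m}.\tag{2}$$

### C.1 Decomposition into Scales and Metric Entropy

**Lemma C.1.** Let $\nu,\nu'$ be laws on $[0,\bar R]$. Put $\Delta_\sigma=(\nu-\nu')*\varphi_\sigma$ and $b_0=\ell\|\Delta_1\|_1+1/n$. Then

$$\mathsf m\le Cb_0,\qquad\mathcal W_1\le Cb_0+C\sum_{\sigma\in\mathbb D}\sigma\|\Delta_\sigma\|_1,\qquad\mathsf{sl}\le Cb_0+C\sum_{\sigma\in\mathbb D}\sigma^{3/2}\|\Delta_\sigma\|_2.$$

*Proof.* Let $f$ be 1-Lipschitz. Replacing $\nu-\nu'$ by $\Delta_\sigma$ at the smallest $\sigma\in\mathbb D$ changes the integral of $f$ by at most $4/n$. At the largest scale, Gaussian tails give $|\int f\Delta_1|\le\int|y||\Delta_1(y)|\,dy\le Cb_0$. Between these scales we telescope, using

$$\int f(\Delta_\sigma-\Delta_{2\sigma})=\int\big(f-f*\varphi_{\sqrt3\sigma}\big)\Delta_\sigma .$$

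The function $f-f*\varphi_{\sqrt3\sigma}$ is bounded by $\sqrt3\sigma$, and it vanishes for $f(y)=y$. For $f(y)=(c-y)_+$, it equals $\sigma f_0((y-c)/\sigma)$ for a fixed $f_0\in L^2$, so its $L^2$ norm is $C\sigma^{3/2}$. ∎

**Lemma C.2.** Let $\bar p=\max\{p,2\}$. For all $\sigma,\epsilon\in\mathbb D$,

$$\Lambda_{\sigma,\epsilon}\le C\ell^4\sigma^{-1-p}\epsilon^{-\bar p}.$$

*Proof.* For a pair $\omega=(w,g)$ as in Definition 3.1, let $\Phi_\omega(x)=w(x)\varphi_\sigma(\cdot-g(x))$, so that $\eta_\sigma=\mathbb E\Phi_\omega$. If $\|\omega-\omega'\|_\infty\le\delta$, then (1) and (2) give

$$\|\Phi_\omega(x)-\Phi_{\omega'}(x)\|_1\le C\delta/\sigma,\qquad\|\Phi_\omega(x)-\Phi_{\omega'}(x)\|_*\le C\delta\sigma^{-3/2}.$$

By Lemma E.2, the set of such pairs has a $\sigma2^{-j}$-net of log-cardinality at most $C\sigma^{-p}2^{jp}$. Let $\omega_j$ be the net point nearest to $\omega$. Put $\Psi_0=\Phi_{\omega_0}$ and $\Psi_j=\Phi_{\omega_j}-\Phi_{\omega_{j-1}}$. Each random map $\Psi_j$ has three properties:

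- it takes at most $\exp(C\sigma^{-p}2^{jp})$ values;
- $\|\Psi_j(x)\|_*\le C2^{-j}\sigma^{-1/2}$ for all $x$;
- it is $C/\sigma$-Lipschitz from $\mathcal X$ to $L^1$.

Choose $J\le C\ell$ with $2^{-J}\asymp\epsilon$ so that $\sup_x\|\eta_\sigma(x)-\sum_{j\le J}\mathbb E\Psi_j(x)\|_1\le\epsilon/2$.

Average $m_j$ independent copies of $\Psi_j$. Apply Lemma E.1 at every point of a grid of mesh $n^{-3}$, and extend to all $x$ by the Lipschitz property. With positive probability, the average differs from $\mathbb E\Psi_j$ in $\sup_x\|\cdot\|_1$ by at most

$$C2^{-j}\sqrt{\ell/(\sigma m_j)}+Cn^{-2}.$$

Take $m_j=\lceil C'\ell^34^{-j}/(\sigma\epsilon^2)\rceil$ with $C'$ large. These errors then sum to at most $\epsilon/2$. The ceiling costs only a constant factor, because $4^{-j}\ge c\epsilon^2$.

The set of all possible sums of such averages does not depend on $\eta$, and it is an $\epsilon$-net. Its log-cardinality is at most

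$$C\sum_{j\le J}m_j\sigma^{-p}2^{jp}\le C\ell^3\sigma^{-1-p}\epsilon^{-2}\sum_{j\le J}2^{j(p-2)}\le C\ell^4\sigma^{-1-p}\epsilon^{-\bar p}.\qquad∎$$

### C.2 Consequences of the Tests

Given the $X_i$, the residuals $\varepsilon_{i,\sigma}(\eta^*)$ are independent and centered. They have $L^1$ norm at most 2 and $\|\cdot\|_*$ norm at most $C\sigma^{-1/2}$. By Lemmas E.1 and E.3 and a union bound, the following hold with probability at least $1-1/n$ when $C_1$ is large:

- $\eta^*$ passes all tests with $C_1/2$ in place of $C_1$;
- $n\mu(I)\le\max\{2n_I,C\ell\}$ for every cube in (T1);
- $n\mu(E)\le\max\{2n_E,C\Lambda_{\sigma,\epsilon}\}$ for every set in (T2).

We work on this event. The finitely many test statistics are $\mathcal L_\infty$-continuous in $\eta$, so some member of the dense subset passes. Thus both the output $\eta$ and the truth $\eta^*$ pass all tests. Write $\Delta_\sigma(x)=\eta_\sigma(x)-\eta_\sigma^*(x)$.

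**Lemma C.3 (Uniform bound).** For $\sigma\in\mathbb D$, $\lambda\in\{1,2\}$ and all $x$,

$$\sigma^{2-1/\lambda}\|\Delta_\sigma(x)\|_\lambda\le C\ell^{d+1}\min\Big\{\sigma,\ \max\big\{n^{-\kappa_{\rm val}},(n\sigma^{d-\lambda})^{-1/2}\big\}\Big\}.$$

*Proof.* The left side is at most $2\sigma$ by (1). We claim that, for every dyadic $h\le\sigma$,

$$\sigma^{2-1/\lambda}\|\Delta_\sigma(x)\|_\lambda\le C\ell^{d+1}\big(h^\beta+\sigma^{3/2-1/\lambda}(nh^d)^{-1/2}\big).\tag{3}$$

The lemma follows by taking the largest dyadic $h\le\min\{\sigma,n^{-1/(2\beta+d)}\}$. If $nh^d\le C'\ell^{2d+1}$, then (3) follows from the bound $2\sigma$. Assume the opposite inequality, with $C'$ large.

*Step (i): Polynomial approximation.* Let $I$ be a dyadic cube of side $h$ with center $x_I$. Replace $w$ and $g$ by their Taylor polynomials $\tilde w$ and $\tilde g$ of degree $k$ at $x_I$. On $I$, this changes $\Phi_\omega(x)$ by at most $Ch^\beta\sigma^{1/\lambda-2}$ in $L^\lambda$.

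The quantity $u=\tilde g(x)-\tilde g(x_I)$ satisfies $|u|\le Ch\le C\sigma$. Expand $\varphi_\sigma(\cdot-\tilde g(x_I)-u)$ in $u$ through order $\ell-1$. By (1), the remainder has $L^\lambda$ norm at most

$$\sigma^{1/\lambda-1}C^\ell/\sqrt{\ell!}\le C\sigma^{1/\lambda-1}/n.$$

Take expectations over $\omega$, for both $\eta$ and $\eta^*$. We obtain an $L^\lambda$-valued polynomial $\Pi$ of degree at most $m=(k+1)\ell$ such that

$$\sup_{x\in I}\|\Delta_\sigma(x)-\Pi(x)\|_\lambda\le b:=C\sigma^{1/\lambda-1}(h^\beta/\sigma+1/n).$$

*Step (ii): From averages to the supremum.* Let $x^*$ maximize $\|\Pi\|_\lambda$ on the closure of $I$. Applying Lemma E.4 to linear functionals of $\Pi$ bounds each partial derivative by $2m^2h^{-1}\|\Pi(x^*)\|_\lambda$.

Choose a dyadic subcube $I'$ whose closure contains $x^*$ and whose side lies in $(h/(8dm^2),\,h/(4dm^2)]$. On $I'$ we have $\|\Pi(x)-\Pi(x^*)\|_\lambda\le\frac12\|\Pi(x^*)\|_\lambda$. Since $C'$ is large, $I'$ appears in (T1), and Assumption 4.2(i) gives $n_{I'}\ge cnh^d\ell^{-2d}$. Subtracting the statistics in (T1) for $\eta$ and $\eta^*$ now yields

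$$\tfrac12\|\Pi(x^*)\|_\lambda\le\Big\|\frac1{n_{I'}}\sum_{X_i\in I'}\Pi(X_i)\Big\|_\lambda\le b+C\sqrt{\frac{\ell^{2d+1}}{n h^d\sigma}} .$$

Together with Step (i), this proves (3). ∎

**Lemma C.4 (Level sets).** For $\sigma,\epsilon\in\mathbb D$,

$$\mu\{x:\|\Delta_\sigma(x)\|_1>5\epsilon\}\le\frac{C\ell^4}{n\,\sigma^{1+p}\epsilon^{2+\bar p}} .$$

*Proof.* Choose $f,f'\in\mathcal N_{\sigma,\epsilon}$ within $\epsilon$ of $\eta_\sigma$ and $\eta^*_\sigma$, respectively. The associated set $E$ in (T2) contains the set in the statement. For $x\in E$,

$$\langle\operatorname{sign}(f(x)-f'(x)),\Delta_\sigma(x)\rangle\ge\|f(x)-f'(x)\|_1-2\epsilon>\epsilon.$$

Since $\eta$ and $\eta^*$ both pass (T2), we get $\epsilon n_E\le2C_1\sqrt{n_E\Lambda_{\sigma,\epsilon}}$. Hence $n\mu(E)\le C\Lambda_{\sigma,\epsilon}/\epsilon^2$, and Lemma C.2 completes the proof. ∎

### C.3 Proof of Theorem 4.5

The bound for $\mathsf m$ follows from Lemma C.1 and Lemma C.3 with $\sigma=1$. For $\mathsf{sl}$, use $\lambda=2$ and

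$$\min\{\sigma,(n\sigma^{d-2})^{-1/2}\}\le\max\{n^{-1/2},n^{-1/d}\}.$$

For $\mathcal W_1$, fix $\sigma\in\mathbb D$. Put $\delta=n^{-\kappa(q)}$ and $u_*=n^{-1/(d+1)}$. Let $e(x)=\sigma\|\Delta_\sigma(x)\|_1/(C_2\ell^{d+1})$, where $C_2\ge5$ is large enough that Lemma C.3 gives

$$e(x)\le\min\Big\{\sigma,\ \max\big\{n^{-\kappa_{\rm val}},(n\sigma^{d-1})^{-1/2}\big\}\Big\}\le\max\{n^{-\kappa_{\rm val}},u_*\}.\tag{4}$$

By Lemma C.1, it suffices to show that $\|e\|_{q,\mu}\le C\ell^5\delta$. This is immediate from (4) if $u_*\le\delta$, which covers the cases $q=\infty$ and $d=1$. Assume therefore that $q<\infty$, $d\ge2$ and $\delta<u_*$.

Let $u\ge\delta$, and suppose that $\{e>u\}$ is nonempty. Then (4) forces $u<u_*$ and

$$u<\sigma<(nu^2)^{-1/(d-1)}.$$

Apply Lemma C.4 with the dyadic $\epsilon\in(u/(2\sigma),u/\sigma]$. Since $1+\bar p-p>0$, we obtain

$$u^q\mu\{e>u\}\le C\ell^4\,\frac{u^q\sigma^{1+\bar p-p}}{nu^{2+\bar p}}\le C\ell^4\,\Xi(u),\qquad\Xi(u):=\frac{u^q\,(nu^2)^{-\frac{1+\bar p-p}{d-1}}}{nu^{2+\bar p}} .$$

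The function $\Xi$ is a monomial in $u$, so its maximum on $[\delta,u_*]$ is attained at an endpoint.

- At the upper endpoint, $\Xi(u_*)=u_*^{q+D}=n^{-q\kappa_{\rm foc}(q)}\le\delta^q$.
- If $p\ge2$, then $\Xi(\delta)\le\delta^q$, because $\kappa(q)\le\kappa_{\rm val}$ gives $n\delta^2\ge n\delta^{2+p}\ge1$.
- If $p<2$, then $\Xi(\delta)=\delta^q\big(n^{2+D}\delta^{2(d+1+D)}\big)^{-1/(d-1)}\le\delta^q$, because $\kappa(q)\le\kappa_{\rm spr}$.

Consequently,

$$\|e\|_{q,\mu}^q\le\delta^q+\int_\delta^{u_*}qu^{q-1}\mu\{e>u\}\,du\le\delta^q(1+Cq\ell^5)\le\delta^q(1+C\ell^5)^q.\qquad∎$$

### C.4 Upper Bounds in Theorem 4.6 and Theorem 4.7

Condition on the first $t-1$ iterations. The pairs in fold $t$ are independent, and $Y_i$ has conditional law $\mathcal T^\pi\hat\eta^{(t-1)}(X_i)$. This map belongs to $\mathcal M$ by Lemma 4.3, so Theorem 4.5 applies. Its failure event contributes at most $\bar R/n$ to the expected error.

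Now apply Lemma 4.4, using $T\le C\log N$, $n\ge N/(2T)$ and $\gamma^T\le1/N$. This proves the upper bound in Theorem 4.6. With $q=\infty$ it also proves the upper bounds in the first and third rows of Theorem 4.7, since $\kappa_{\rm spr}\ge1/(d+1)$. For the second row, the identity

$$\mathrm{CVaR}_\alpha(\nu)=\max_c\Big\{c-\alpha^{-1}\int(c-y)_+\,d\nu(y)\Big\}$$

of Rockafellar and Uryasev (2002) bounds the CVaR error by $\mathsf{sl}/\alpha$. ∎

## D Proof of the Lower Bounds

### D.1 Reduction to Regression

By reflection, assume that the first coordinate of $x_0$ is at least $1/2$. For Theorem 4.6, take any such $x_0$. Fix a smooth function $\zeta:\mathcal X\to[0,1]$ that vanishes on $\{x_1\le1/4\}$ and equals one on $\mathcal X_1=\{x_1\ge1/3\}$.

Let $g$ be a random function with $\|g\|_{\mathcal C^\beta}\le C_0$, where $C_0$ does not depend on $N$. Define the reward

$$R=c_1\zeta(x)\,(g(x)+C_0),$$

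and draw $S'$ independently and uniformly from the states with first coordinate at most $1/4$. For small $c_1$, both alternatives of Assumption 4.1 hold, whatever the policy. Take $\mu$ uniform. When $\pi$ is also uniform, $\mu(P^\pi)^t\le4\mu$ for all $t$, so Assumption 4.2(ii) holds.

All rewards after the first vanish. On $\mathcal X_1$, the law $\eta^\pi(x)$ is therefore a fixed affine image of the law of $g(x)$. The data can be simulated from $N$ independent copies of $(X,Y)$, where $X$ is uniform and $Y=g(X)$. It suffices to prove lower bounds on $\mathcal X_1$ in this regression problem.

Write $\mathrm{Hel}$ for the $L^2$ distance between square roots of densities, and $|\cdot|$ for the Euclidean norm.

**Lemma D.1.** Let $(P_\theta)_{\theta\in[-1,1]^J}$ satisfy $N\,\mathrm{Hel}^2(P_\theta,P_{\theta'})\le A_0|\theta-\theta'|^2$. There is a prior such that, for every $b\in\mathbb R^J$ and every estimator $\hat u$ based on $N$ observations,

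$$\mathbb E|\hat u-\langle b,\theta\rangle|\ge c|b|.$$

The constant $c>0$ depends only on $A_0$.

*Proof.* Give the coordinates of $\theta$ independent laws with a fixed density on $[-\frac12,\frac12]$ whose square root is smooth on $\mathbb R$. For $b\ne0$, let $v=\delta b/|b|$ with $\delta\le1/2$. Let $\mathbb P_0$ be the joint law of $(\theta,\text{data})$, and let $\mathbb P_1$ be the law of $(\theta+v,\text{data})$.

Changing the likelihood and the prior one at a time, Lemma E.5 gives $\mathrm{Hel}(\mathbb P_0,\mathbb P_1)\le(C+\sqrt{A_0})\delta$. Choose $\delta$ so that this is at most $1/2$.

Let $\mathcal E=\{|\hat u-\langle b,\theta\rangle|<\delta|b|/2\}$. Since $\langle b,v\rangle=\delta|b|$, we have $\mathbb P_1(\mathcal E)\le1-\mathbb P_0(\mathcal E)$. The total variation distance is at most $1/2$, so $\mathbb P_0(\mathcal E)\le3/4$. The expected error is therefore at least $\delta|b|/8$. ∎

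All bounds below are pointwise bounds on a Bayes risk. They pass to $L^q$ through the inequality $\mathbb E\|e\|_{q,\mu}\ge\|\mathbb Ee\|_{q,\mu}$.

### D.2 A Family of Crossing Surfaces

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$. Let $\psi\ne0$ be the $d$-th derivative of a smooth function compactly supported in $(0,1)$, scaled so that $|\psi'|\le1/2$.

For $|\Theta|\le1$, let $\Gamma(\cdot,\Theta)$ be the inverse of $a\mapsto a+\Theta\psi(a)$ on $[0,1]$. The function $\Gamma$ is smooth on $[0,1]\times[-1,1]$. For uniform $U$, the variable $\Gamma(U,\Theta)$ has distribution function $a+\Theta\psi(a)$ on $[0,1]$.

For a large integer $K$, put

$$\sigma=1/K,\qquad h=\sigma^{1/\beta},\qquad M=\lfloor h/\sigma\rfloor,\qquad z=(x-x_0)/h.$$

Then $h^d=\sigma^p$ and $M^{-d}\asymp\sigma^D$. The parameters $\theta_{\mathbf j,v,m}\in[-1,1]$ have three indices:

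- a cell $\mathbf j\in\mathbb Z^d$ such that $\chi(z-\mathbf j)$ is not identically zero on $\mathcal X$;
- a slope $v\in\{0,\dots,M-1\}^d$;
- an offset $m\in\{0,\dots,K-1\}$.

With probability $1/2$, let $g$ be a constant drawn uniformly from $[-d,d+1]$. Otherwise draw $v$, $m$ and $U$ independently and uniformly, and set

$$g(x)=\sigma\Big[v\cdot z+m+\Gamma\Big(U,\ \sum_{\mathbf j}\theta_{\mathbf j,v,m}\,\chi(z-\mathbf j)\Big)\Big].$$

The affine part has partial derivatives at most one, so $g$ takes values in $[-d,d+1]$. The derivatives of order $i\le k+1$ of the last term are at most $C\sigma h^{-i}$. Its $k$-th derivative therefore has increments at most

$$C\sigma h^{-k}\min\{1,|x-x'|/h\}\le C|x-x'|^{\beta-k}.$$

Thus $\|g\|_{\mathcal C^\beta}\le C_0$, uniformly in $K$ and $\theta$.

The conditional distribution function of $Y$ is affine in $\theta$:

$$F_\theta(y|x)=F_0(y|x)+\frac{\sigma}{2M^d}\sum_{\mathbf j,v,m}\theta_{\mathbf j,v,m}\,\chi(z-\mathbf j)\,\psi(y/\sigma-v\cdot z-m).\tag{5}$$

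The conditional density lies between $1/(4d+2)$ and $1$ on $[-d,d+1]$. Let $P_\theta$ be the law of $(X,Y)$.

**Lemma D.2.** $\mathrm{Hel}^2(P_\theta,P_{\theta'})\le C\sigma^{d+1+D}|\theta-\theta'|^2$.

*Proof.* We first show that, for every axis-parallel unit cube $I\subset\mathbb R^d$ and all coefficients $a_{v,m}$,

$$\int_I\int_{\mathbb R}\Big|\sum_{v,m}a_{v,m}\psi'(y-v\cdot z-m)\Big|^2dy\,dz\le C\sum_{v,m}a_{v,m}^2.\tag{6}$$

Put $A_v(\omega)=\sum_ma_{v,m}e^{-2\pi\mathrm i\omega m}$. By Plancherel's theorem in $y$, the left side equals

$$\int_{\mathbb R}|\widehat{\psi'}(\omega)|^2\int_I\Big|\sum_vA_v(\omega)e^{-2\pi\mathrm i\omega v\cdot z}\Big|^2dz\,d\omega .$$

Substitute $z'=\omega z$ and cover $\omega I$ by $\lceil|\omega|\rceil^d$ unit cubes. Orthogonality of the characters bounds the inner integral by $(1+1/|\omega|)^d\sum_v|A_v(\omega)|^2$.

The transform $\widehat{\psi'}$ vanishes to order at least $d+1$ at zero and decays rapidly. Hence

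$$|\widehat{\psi'}(\omega)|^2(1+1/|\omega|)^d\le C/(1+\omega^2).$$

Each $A_v$ has period one, and $\int_0^1|A_v|^2=\sum_ma_{v,m}^2$. This proves (6).

The densities are bounded below on their common support, so $\mathrm{Hel}^2$ is at most a constant times their squared $L^2$ distance. Differentiate (5) in $y$ and apply (6) on each of the disjoint cells. The change of variables contributes $\sigma h^d$, and we get

$$\mathrm{Hel}^2(P_\theta,P_{\theta'})\le C\sigma h^dM^{-2d}|\theta-\theta'|^2\le C\sigma^{1+p+2D}|\theta-\theta'|^2.$$

Finally, $1+p+2D=d+1+D$. ∎

### D.3 The Spread Regime

Take $K=\lceil N^{1/(d+1+D)}\rceil$, so that Lemma D.1 applies. Fix $x\in\mathcal X_1$ with $\chi(z-\mathbf j)=1$ for some $\mathbf j$. These points form a set of measure at least $c$.

Let $b(y)$ be the coefficient vector of $\theta$ in (5). For each slope, at most one offset has a nonzero coefficient. Hence $|b(y)|\ge M^{-d/2}\|b(y)\|_{\ell^1}$. Moreover,

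$$\int\|b(y)\|_{\ell^1}\,dy=\frac{\sigma}{2M^d}\cdot M^dK\cdot\sigma\|\psi\|_1=\frac\sigma2\|\psi\|_1.$$

Apply Lemma D.1 for each $y$. For any estimator with distribution function $\tilde F$,

$$\mathbb E\int|\tilde F(y|x)-F_\theta(y|x)|\,dy\ge c\int|b(y)|\,dy\ge c\,\sigma M^{-d/2}\ge c\,\sigma^{1+D/2}.$$

This gives the lower bound $cN^{-\kappa_{\rm spr}}$ for every $q$.

### D.4 The Focusing Regime

We now give a common parameter to all surfaces that meet above the center of a cell. Set

$$\theta_{\mathbf j,v,m}=\vartheta_{\mathbf j,\,m+v\cdot\mathbf j}.$$

Let $n_{\mathbf j,i}$ count the pairs $(v,m)$ with $m+v\cdot\mathbf j=i$. Then $n_{\mathbf j,i}\le M^d$ and $\sum_in_{\mathbf j,i}=KM^d$. Lemma D.2 gives

$$\mathrm{Hel}^2\le C\sigma^{d+1+D}M^d|\vartheta-\vartheta'|^2\le C\sigma^{d+1}|\vartheta-\vartheta'|^2.$$

With $K=\lceil N^{1/(d+1)}\rceil$, Lemma D.1 applies to $\vartheta$.

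Since $\psi\ne0$ has integral zero, it is positive somewhere. Choose an interval $I_0\subset(0,1)$ and $\epsilon_0\in(0,1/4]$ such that $\psi\ge\epsilon_0$ within distance $\epsilon_0$ of $I_0$.

Fix $x\in\mathcal X_1$ with $\|z-\mathbf j\|_\infty\le\epsilon_0/(dM)$ for some $\mathbf j$. These points include $x_0$ and form a set of measure at least $cM^{-d}$. For every slope, $|v\cdot(z-\mathbf j)|\le\epsilon_0$. When $y/\sigma\in i+I_0$, the coefficient of $\vartheta_{\mathbf j,i}$ in (5) is therefore

$$\frac{\sigma}{2M^d}\sum_{(v,m):\ m+v\cdot\mathbf j=i}\psi\big(y/\sigma-i-v\cdot(z-\mathbf j)\big)\ \ge\ \frac{\sigma\epsilon_0\,n_{\mathbf j,i}}{2M^d}.$$

The intervals $\sigma(i+I_0)$ are disjoint. Applying Lemma D.1 and integrating over them gives

$$\mathbb E\int|\tilde F(y|x)-F_\theta(y|x)|\,dy\ge c\,\frac{\sigma^2}{M^d}\sum_in_{\mathbf j,i}=c\,\sigma .$$

At $x_0$, this is the lower bound $cN^{-1/(d+1)}$. In $L^q$, it gives $c\sigma M^{-d/q}\ge cN^{-\kappa_{\rm foc}(q)}$.

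### D.5 The Classical Regime

This bound is Stone's, and we verify it within our model. Define $\Gamma_0$ in the same way as $\Gamma$, but from a nonzero nonnegative bump $\psi_0$. Let $h=N^{-1/(2\beta+d)}$, $z=(x-x_0)/h$ and

$$g(x)=\Gamma_0\Big(U,\ h^\beta\sum_{\mathbf j}\theta_{\mathbf j}\chi(z-\mathbf j)\Big).$$

As before, $\|g\|_{\mathcal C^\beta}\le C_0$. The conditional density is $1+h^\beta\sum_{\mathbf j}\theta_{\mathbf j}\chi(z-\mathbf j)\psi_0'(y)\ge1/2$ on $[0,1]$, so $\mathrm{Hel}^2\le Ch^{2\beta+d}|\theta-\theta'|^2$.

Wherever $\chi(z-\mathbf j)=1$, the conditional mean equals $\frac12-h^\beta\theta_{\mathbf j}\int\psi_0$. By Lemma D.1, its Bayes risk is at least $ch^\beta=cN^{-\kappa_{\rm val}}$. Since $\partial_\Theta\Gamma_0=-\psi_0(\Gamma_0)/(1+\Theta\psi_0'(\Gamma_0))$, the conditional CVaR at these points equals

$$\frac\alpha2-\frac{h^\beta\theta_{\mathbf j}}{\alpha}\int_0^\alpha\psi_0+O(h^{2\beta}).$$

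Choosing $\psi_0$ with $\int_0^\alpha\psi_0>0$ gives the same bound for CVaR. These bounds hold at $x_0$ and on a set of measure at least $c$.

Because $\mathcal W_1\ge\mathsf m$, Sections D.3 to D.5 prove the lower bounds in Theorem 4.6 and in the first and third rows of Theorem 4.7.

### D.6 Conditional Value-at-Risk

It remains to prove the lower bound $cN^{-1/d}$. Choose $\psi$ as in Section D.2, with the additional property $\int_0^\alpha\psi\ne0$. Since $\partial_\Theta\Gamma(u,0)=-\psi(u)$, there is a fixed $\Theta$ for which $Z_0=U$ and $Z_1=\Gamma(U,\Theta)$ have different $\mathrm{CVaR}_\alpha$. Their densities differ by $\Theta\psi'$, so their moments agree up to order $d$.

Let $\xi\in\mathbb R^d$ be independent of $U$, with density proportional to $(1-|\xi|^2)_+^{(3d+1)/2}$. Its projection on any unit vector has density $f(y)\propto(1-y^2)_+^{2d}$. Consider the two linear models

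$$g_i(x)=\xi\cdot(x-x_0)+\sigma Z_i,\qquad i=0,1.$$

Their Hölder norms are bounded uniformly in $\sigma\le1$. At $x_0$, their CVaRs differ by $c\sigma$.

Suppose that $\epsilon=\sigma/|x-x_0|\le1/4$. The variable $g_i(x)/|x-x_0|$ has density $f_i(y)=\mathbb Ef(y-\epsilon Z_i)$. For $|y|\le1-2\epsilon$, we have $1-|y-\epsilon Z_i|\asymp1-|y|$. Taylor's theorem and the matching moments give

$$f_0(y)\ge c(1-|y|)^{2d},\qquad|f_1(y)-f_0(y)|\le C\epsilon^d(1-|y|)^d.$$

Both densities give mass at most $C\epsilon^{2d+1}$ to $\{|y|>1-2\epsilon\}$. Thus $\mathrm{Hel}^2(f_0,f_1)\le C\epsilon^{2d}$. Integrating over $x$, the two laws of $(X,Y)$ satisfy

$$\mathrm{Hel}^2\le C\int_{\mathbb R^d}\min\big\{1,(\sigma/|x-x_0|)^{2d}\big\}\,dx\le C\sigma^d .$$

Take $\sigma=c'N^{-1/d}$ with $c'$ small. By Lemma E.5, the two $N$-sample laws are within $1/2$ in total variation. Under one of them, any estimator errs by at least half the CVaR gap with probability at least $1/4$. This completes the proof of Theorem 4.7. ∎

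## E Supporting Lemmas

**Lemma E.1 (Pinelis, 1994, Theorem 3.5).** Let $Z_1,\dots,Z_m$ be independent centered random elements of a separable Hilbert space with $\|Z_i\|\le b$. Then $\mathbb P(\|\sum_iZ_i\|\ge u)\le2\exp(-u^2/(2mb^2))$.

**Lemma E.2 (Kolmogorov and Tikhomirov, 1961).** For $0<\delta\le1$, every subset of $\{g:\|g\|_{\mathcal C^\beta}\le B\}$ contains a $\delta$-net in the supremum norm of log-cardinality at most $C(B,\beta,d)\,\delta^{-d/\beta}$.

**Lemma E.3 (Chernoff bound).** A binomial variable $Z$ satisfies $\mathbb P(Z\le\frac12\mathbb EZ)\le\exp(-\mathbb EZ/8)$.

**Lemma E.4 (Markov's inequality).** A real polynomial $P$ of degree at most $m$ on an interval of length $h$ satisfies $\|P'\|_\infty\le2m^2h^{-1}\|P\|_\infty$.

**Lemma E.5 (Tsybakov, 2009, Section 2.4).** Total variation distance is at most $\mathrm{Hel}$, and $\mathrm{Hel}^2$ is subadditive over product measures.
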